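\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts, amssymb, amsopn, amsthm, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Outage Probability of MIMO Systems with Full\\ Degrees of Freedom in Line-of-Sight Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The line-of-sight channel between two clusters of $n$ randomly placed nodes, of area $A$ and at distance $d\ge\sqrt A$, has full degrees of freedom when $m=A/\lambda d\gg n$. Its phases are then usually modeled as independent. We study the distribution of its mutual information, for i.i.d.\ inputs, fixed SNR and $m$ at most polynomial in $n$. The independent phase model gives the correct distribution if $m\gg n^2$, and for $d\gg n\sqrt A$ this condition is also necessary. For $d\gg m\sqrt A$ we find the limit laws that replace it: a Gaussian law with variance of order $n^2/m$ if $n\ll m\ll n^2$, and a Gaussian law plus a Poisson shot noise if $m$ is proportional to $n^2$. For $m\gg n$ and $d\gg\sqrt A$, losing a fixed fraction of the rate has probability $\exp(-\Theta(n\log(m/n)))$, against $\exp(-\Theta(n^2))$ under Rayleigh fading. We obtain the exact exponent when $d$ is at least of order $m\sqrt A/n$.
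\end{abstract}

\section{Introduction}
This paper is concerned with the outage probability of distributed multiple-input multiple-output (MIMO) transmissions under the line-of-sight model
\begin{equation} \label{eq:los}
h_{jk}=\frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}},
\end{equation}
where $r_{jk}$ is the distance from transmitter $k$ to receiver $j$ and $\lambda$ is the wavelength. There are $n$ nodes on each side, placed at random in two squares of area $A$ at distance $d$.

The analysis of cooperation in large networks often replaces the phases in \eqref{eq:los} by independent uniform ones \cite{OLT07}. This can overestimate the number of degrees of freedom \cite{FMM09}. The relevant parameter is
$$
m=A/\lambda d .
$$
Up to logarithms, $\min(n,m)$ degrees of freedom are achievable \cite{LC12,OLT13}. Desgroseilliers, L\'ev\^eque and Preissmann \cite{DLP13} approximated the channel by the matrix $G$ with entries $e^{-2\pi i m y_jz_k}$, where $y_j,z_k$ are uniform on $[0,1]$, and proved a matching upper bound for $G$ when $m\gg\sqrt n$. Bonami and Karoui \cite{BK17} sharpened these estimates for $m\le n$.

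The spatial limitation thus disappears when $m\gg n$. Whether independent phases then describe the channel is a different question. For static nodes, the rate that can be promised before the positions are known is a quantile of the mutual information, so its whole distribution matters. Under i.i.d.\ fading, the fluctuations are Gaussian and of order one \cite{HLN08,BPZ15}, and large deviations under Rayleigh fading have speed $n^2$ \cite{KMMC11}. Limit theorems that allow a line-of-sight component, such as \cite{ZSL23}, add it as a deterministic mean to a matrix built from $n^2$ independent variables. The matrix \eqref{eq:los} depends on $2n$ positions only. The concentration bound used for it in \cite{OLT13,DLP13} allows fluctuations of size $n^{1/2+o(1)}$, and the interest of a sharper one is pointed out in \cite{DLP13}.

We prove the following for the exact model \eqref{eq:los}, with i.i.d.\ inputs, fixed SNR and $m$ at most polynomial in $n$.

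- There is a second threshold, at $m=n^2$. Above it, independent phases give the correct distribution for all $d\ge\sqrt A$. At or below it they do not, at least for $d\gg n\sqrt A$ (Theorem \ref{thm:thr}).

- For $n\ll m=O(n^2)$ and $d\gg m\sqrt A$, the limit laws are explicit. They are governed by the pairs of nodes that the opposite cluster cannot resolve (Theorem \ref{thm:law}).

- For $m\gg n$ and $d\gg\sqrt A$, the outage exponent has order $n\log(m/n)$, far below $n^2$. When $m\sqrt A/d=O(n)$, it equals that of an ideal channel in which each node fails with probability $n/m$ (Theorem \ref{thm:div}).

The first two results rest on Lindeberg's replacement method \cite{C06}. Independence of the entries is replaced by the discrepancy bound of communication complexity \cite{CG88}. The necessity of $m\gg n^2$ comes from the expected determinant computed in \cite{DLP13}. For the third result, we describe bad placements by short certificates, in the spirit of \cite{KW82}, which we build with the repeated sampling estimator of \cite{AMS99}.

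\section{Fluctuations of the mutual information} \label{sec:fluct}
We use the coordinates of \cite{DLP13}. The receiver positions $u_j=(x_j,y_j)$ and transmitter positions $v_k=(w_k,z_k)$ are independent and uniform on $[0,1]^2$, and $r_{jk}=r(u_j,v_k)$, where
$$
r(u,v)=\sqrt{(d+\sqrt A\,(x+w))^2+A\,(y-z)^2}.
$$
With unit noise and i.i.d.\ Gaussian inputs of power $P$, the mutual information in nats is
$$
\MI_n=\log\det(I+PHH^*).
$$
Let $\MI_n^{\rm iid}$ be the same quantity when the phases in \eqref{eq:los} are replaced by independent uniform phases. Put $\eps=\sqrt A/d$. Two assumptions hold throughout:

1) $\eps\le1$, and $m\to\infty$ with $m\le n^{O(1)}$.

2) $P=\rho\,(d+\sqrt A)^2/n$, where the SNR $\rho>0$ is fixed.

We write $a\ll b$ for $a/b\to0$, $\Rightarrow$ for convergence in distribution, and $C,c$ for positive constants. Let $q>0$ solve $q(1+q)=\rho$, and set $\tau=q/(1+q)$,
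$$
\Gamma=2\log(1+q)-\tau,\qquad \sigma^2=-\log(1-\tau^2)-\tau^2 .
$$
For a matrix $M$, let $\MI(M)=\log\det(I+\frac\rho nMM^*)$. The following is a special case of the results of \cite{HLN08,BPZ15}.

\begin{thm} \label{thm:iid}
If the entries of the $n\times n$ matrix $M$ are independent and uniform on the unit circle, then $\MI(M)-n\Gamma\Rightarrow\mathcal N(\tau^2/2,\sigma^2)$.
\end{thm}

Our first result says when independent phases may be used.

\begin{thm} \label{thm:thr}
Under assumptions 1) and 2), let $L_n$ be the L\'evy distance between the laws of $\MI_n$ and $\MI_n^{\rm iid}$.

(a) If $m\gg n^2$, then $L_n\to0$.

(b) If $n\eps\to0$ and $L_n\to0$, then $m\gg n^2$.
\end{thm}

Next, let $\sinc s=\sin(\pi s)/\pi s$ and
$$
\psi(s)=\log(1-\tau^2\sinc^2s).
$$

\begin{thm} \label{thm:law}
Assume 1), 2) and $m\eps\to0$.

(a) If $n^2/m\to\gamma\in(0,\infty)$, then
$$
\MI_n-n\Gamma\ \Rightarrow\ \mathcal N\Big(\frac{(1+\gamma)\tau^2}2,\sigma^2\Big)+\sum_{s\in\Pi}\psi(s),
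$$
where $\Pi$ is an independent Poisson process of intensity $\gamma$ on $\mathbb R$.

(b) If $n\ll m\ll n^2$, then
$$
\frac{\sqrt m}{n}\,(\MI_n-\EE\MI_n)\ \Rightarrow\ \mathcal N\Big(0,\int_{\mathbb R}\psi(s)^2ds\Big).
$$
\end{thm}

The remainder of this section proves these two theorems. Introduce the kernels
$$
K_0=e^{2\pi ir/\lambda},\qquad K_1=(d+\sqrt A)\,K_0/r,
$$
so that $\MI_n=\MI(M)$ for $M_{jk}=K_1(u_j,v_k)$. The function $\log(1+s^2)$ is 1-Lipschitz. Hence, for matrices with at most $n$ rows,
\begin{equation} \label{eq:lip}
|\MI(M)-\MI(M')|\le\sqrt\rho\,\|M-M'\|_F .
\end{equation}
In particular, replacing $K_1$ by $K_0$ changes $\MI_n$ and $\MI_n^{\rm iid}$ by $O(n\eps)$. The geometry enters only through the next lemma, which is proved in Section \ref{sec:discuss}.

\begin{lem} \label{lem:geo}
(a) For $K\in\{K_0,K_1\}$, we have $|K|\le2$, and the operators on $L^2([0,1]^2)$ with kernels $K$, $K^2$ and $K|K|^2$ (pointwise products) have norm at most $C/\sqrt m$.

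(b) If $\eps\to0$, then uniformly in $u$ and $v$,
$$
K_0(u,v)=\int_{-3}^3a_s(u)\,b_s(v)\,ds+o(1),
$$
where $|b_s|\le\sqrt m$ and $a_s(u)=e^{2\pi i(m/\eps)(x\cos\eps s+y\sin\eps s)}$.

(c) Let $\kappa(u,u')=\int K_0(u,v)\overline{K_0(u',v)}\,dv$. If $m\eps\to0$, then uniformly,
$$
|\kappa|\le\frac C{1+m|y-y'|},\quad |\kappa|=|\sinc m(y-y')|+o(1).
$$
The same holds with the two clusters exchanged.
\end{lem}

{\em Resolvent estimates.} In the next three lemmas, $m\ge n$, $K\in\{K_0,K_1\}$ and
$$
\delta^2=1/n+n/m .
$$
Fix $t\in[0,1]$. Let the $\omega_{jk}$ be independent, equal to $1$ with probability $t$ and uniform on the unit circle otherwise. Let $X$ have $n-O(1)$ rows and columns, with entries
$$
X_{jk}=\sqrt{\rho/n}\;\omega_{jk}K(u_j,v_k).
$$
A {\em test row} $\xi$ is one more row of this form, for a new receiver at position $u$. All estimates are uniform in $t$ and remain valid when rows and columns are exchanged. We write $\|\cdot\|_p$ for the $L^p$ norm of the length of a random vector, and $O_2(\delta)$ for a variable with $L^2$ norm $O(\delta)$.

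Let $R=(I+X^*X)^{-1}$. Denote by $X_k$ the $k$th column, by $X^{(k)}$ the matrix without it, and by $R^{(k)}$ the corresponding resolvent, padded with zeros. Block inversion gives
\begin{align}
R_{lp}&=R^{(k)}_{lp}+R_{lk}R_{kp}/R_{kk}, \label{eq:minor}\\
1/R_{kk}&=1+X_k^*(I+X^{(k)}X^{(k)*})^{-1}X_k, \label{eq:diag}\\
(\xi R)_k&=R_{kk}\,(\xi_k-\beta_k), \label{eq:beta}
\end{align}
where $\beta_k=S^{(k)}X_k$ and $S^{(k)}=\xi R^{(k)}X^*$. Identity \eqref{eq:beta} holds for any row vector $\xi$. Note that $c\le R_{kk}\le1$, that the vectors $\xi R$, $S^{(k)}$ and $X_k$ have bounded length, and that $\|\beta_k\|_2\le C/\sqrt n$ by exchangeability of the columns.

Suppose that a random vector $F$ does not depend on $v_k$ and that a random vector $F'$ does not depend on $u$. Then
\begin{equation} \label{eq:dec}
\Big|\EE\Big(K(u,v_k)\sum_lF_lF'_l\Big)\Big|\le\frac C{\sqrt m}\,\|F\|_2\|F'\|_2 .
\end{equation}
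To see this, condition on all variables other than $u$ and $v_k$, apply Lemma \ref{lem:geo}(a) to each $l$, and use the Cauchy-Schwarz inequality. The same bound holds for $K^2$, $K|K|^2$ and the conjugate kernels. A factor $\beta_k$ or $\bar\beta_k$ can be handled by \eqref{eq:dec}, because $S^{(k)}$ does not depend on $v_k$ and $X_k$ does not depend on $u$.

\begin{lem} \label{lem:four}
For $k\ne l$, the fourth moments of $(\xi R)_k$, $\beta_k$ and $R_{kl}$ are at most $C\delta^2/n$.
\end{lem}

\begin{proof}
Let $N=R\,[I,X^*]$, $T=\xi N$ and $\Theta=\sum_l|T_l|^4$. Since $NN^*=R\le I$, the rows and columns of $N$ have length at most $1$, and $T$ is bounded. The vector $T^{(k)}=\xi R^{(k)}[I,X^*]$ does not depend on $v_k$. By \eqref{eq:minor},
$$
T_l-T^{(k)}_l=T_kN_{kl}/R_{kk},
$$
and so $\sum_l|T_l^{(k)}|^6\le C\Theta$. Now write
$$
\Theta=\sum_k\xi_k\sum_lN_{kl}\,\bar T_l|T_l|^2 .
$$
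Replacing $T$ by $T^{(k)}$ in the $k$th term changes this sum by at most
$$
\frac C{\sqrt n}\sum_{k,l}|N_{kl}|^2\,(|T_k|^3+|T_l|^3)\le C\sqrt{\Theta/n}.
$$
By \eqref{eq:dec}, the $k$th term then has expectation $O(\sqrt{\EE\Theta/nm})$. Hence $\EE\Theta\le C\delta\sqrt{\EE\Theta}$, that is, $\EE\Theta\le C\delta^2$.

By exchangeability, each coordinate of $\xi R$ and of $\xi RX^*$ has fourth moment at most $C\delta^2/n$, and \eqref{eq:beta} gives the bound for $\beta_k$. Applied to a coordinate vector, \eqref{eq:beta} also gives $|R_{lk}|\le|(R^{(k)}X^*X_k)_l|$. Up to conjugation, this is a coordinate of $\xi RX^*$ with rows and columns exchanged.
\end{proof}

\begin{lem} \label{lem:quad}
There is a deterministic bounded function $\bar q\ge0$ such that $\xi R\xi^*=\bar q(u)+O_2(\delta)$. If $K=K_0$, then $\xi R\xi^*$, $\frac\rho n\tr R$ and $R_{kk}^{-1}-1$ all equal $q+O_2(\delta)$. In that case, for two test rows whose positions $(u,u')$ have any joint law with uniform marginals,
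$$
\xi R\xi'^*=q\,t^2\kappa(u,u')+O_2(\delta).
$$
\end{lem}

\begin{proof}
Let $\xi'$ be either $\xi$ or a second test row as in the statement. Inequality \eqref{eq:dec} still applies when $F$ depends on $(u,u')$ and $F'$ depends on neither: first average $F$ over the position that does not appear in the kernel. By \eqref{eq:beta}, the off-diagonal part of $\xi R\xi'^*$ is
\begin{equation} \label{eq:off}
\Omega=\sum_{l\ne k}\xi_lR_{lk}\bar\xi'_k=-\sum_kR_{kk}\beta_k\bar\xi'_k .
\end{equation}
Define $\Omega^{(k)}$ in the same way from $R^{(k)}$. By \eqref{eq:minor},
$$
|\Omega-\Omega^{(k)}|\le C\big(|(\xi R)_k|^2+|(\xi'R)_k|^2+1/n\big),
$$
which is $O_2(\delta/\sqrt n)$ by Lemma \ref{lem:four}. Multiply \eqref{eq:off} by $\bar\Omega$ and take expectations. Replacing $\bar\Omega$ by $\bar\Omega^{(k)}$ in the $k$th term costs $O(\delta/\sqrt n)$ in total. Then \eqref{eq:dec} gives $\|\Omega\|_2^2\le C\delta(\|\Omega\|_2+\delta)$, so $\Omega=O_2(\delta)$.

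The diagonal part of $\xi R\xi^*$ is $\frac\rho n\sum_kR_{kk}|K(u,v_k)|^2$. It changes by $O(1/n)$ when one $v_k$ is resampled, or one $u_j$ together with its $\omega_{jk}$, since $R$ changes by $O(1)$ in trace norm. By the Efron-Stein inequality its variance given $u$ is $O(1/n)$. This proves the first assertion.

For $K=K_0$, the diagonal part is $s=\frac\rho n\tr R$. Apply this to the quadratic form in \eqref{eq:diag}, whose matrix has trace $\tr R+O(1)$. We get $1/R_{kk}=1+s+O_2(\delta)$. Averaging $R_{kk}$ over $k$ gives $s=\rho/(1+s)+O_2(\delta)$, whence $s=q+O_2(\delta)$. Finally, the diagonal part of $\xi R\xi'^*$ is $\xi\xi'^*/(1+q)+O_2(\delta)$, and $\xi\xi'^*=\rho t^2\kappa(u,u')+O_2(n^{-1/2})$ for two distinct test rows.
\end{proof}

\begin{lem} \label{lem:cancel}
Let $m\ge cn^2$. Fix $l$, and put $g=\sqrt{\rho/n}\,K(u,v_l)$ and $\beta=\beta_l$. Let $W$ be a bounded function of $u$ times a bounded function of $X$. Then $\EE(W\bar g|g|^2\beta)$, $\EE(W\bar g^2\beta^2)$ and $\EE(W\bar g\beta|\beta|^2)$ are $O(n^{-5/2})$.
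\end{lem}

\begin{proof}
The first bound is \eqref{eq:dec}. For the others, absorb powers of $R_{ll}$ into $W$ and replace $\beta$ by
$$
\zeta=-R_{ll}\beta=\sum_{k\ne l}\xi_kR_{kl}.
$$
Expanding one factor $\zeta$, it suffices to show for $k\ne l$ that
\begin{equation} \label{eq:two}
\EE(W\bar g^2\xi_kR_{kl}\,\zeta)\quad\text{and}\quad\EE(W\bar g\,\xi_kR_{kl}\,|\zeta|^2)
\end{equation}
are $O(n^{-7/2})$. By \eqref{eq:minor} and \eqref{eq:beta},
$$
\zeta=\zeta^{(k)}+\Delta,\qquad \Delta=(\xi_k-\beta_k^0)\,R_{kl},
$$
where $\zeta^{(k)}$ is defined from $R^{(k)}$, and $\beta^0_k$ is $\beta_k$ with $\xi_l$ set to zero. Substitute this in \eqref{eq:two}, leave aside the term with $|\Delta|^2$, and multiply out.

Each resulting term has at least five factors among $g$, $\xi_k$, $R_{kl}$, $\zeta^{(k)}$ and their conjugates. The first two are $O(n^{-1/2})$. The last two are $O(n^{-1/2})$ in $L^4$ by Lemma \ref{lem:four}, and each occurs at most twice. Also, $g$ and $\zeta^{(k)}$ do not depend on $v_k$, and $R_{kl}$ does not depend on $u$. So \eqref{eq:dec}, with kernel $K$ or $K^2$, bounds these terms by $Cn^{-5/2}m^{-1/2}$, with the single exception of
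$$
\EE\big(W\bar g\,|\xi_k|^2|R_{kl}|^2\zeta^{(k)}\big).
$$
Here $\zeta^{(k)}$ is $-R^{(k)}_{ll}$ times the quantity $\beta_l$ of the matrix $X^{(k)}$. Applying \eqref{eq:dec} to the pair $(u,v_l)$ gives the same bound.

The term left aside is at most $Cn^{-1}\EE(|R_{kl}|^3(|\beta_k|^2+1/n))$. By exchangeability, $|R_{kl}|^3$ may be replaced by its average over $l\ne k$. This average is at most $\frac Cn(\sum_{l\ne k}|R_{kl}|^4)^{1/2}$, which is $O_2(n^{-3/2})$. Since $|\beta_k|^2=O_2(1/n)$, the term is $O(n^{-7/2})$.
\end{proof}

{\em Interpolation.} Let $m\ge cn^2$, and let $\theta$ range over a bounded interval. Take $X$ of size $(n-1)\times n$, and set
$$
D=\det(I+X^*X+\xi^*\xi),\qquad\phi(t)=\EE D^{i\theta}.
$$
Thus $\phi$ is the characteristic function of the mutual information, with line-of-sight phases at $t=1$ and independent phases at $t=0$. Fix $l$, keep the notation of Lemma \ref{lem:cancel}, and write $\xi_l=\omega g$. By symmetry of the $n^2$ entries, $\phi'(t)$ is $n^2$ times the change in $\EE D^{i\theta}$ when a uniform $\omega$ is replaced by $\omega=1$.

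Put $Q=\xi R^{(l)}\xi^*$, $\tilde Q=R_{ll}^{-1}-1$ and $D_0=\det(I+X^{(l)*}X^{(l)})$. By \eqref{eq:minor} and \eqref{eq:beta},
$$
D=D_0\big((1+Q)(1+\tilde Q)+s\big),\qquad s=|\omega g-\beta|^2 .
$$
Expand $D^{i\theta}$ to second order in $s$. The remainder has derivative $O(|\theta|s^2)$, and $s$ varies with $\omega$ by $O(n^{-1/2})$. By Lemma \ref{lem:four}, the remainder contributes $O(|\theta|n^{-1/2})$ to $\phi'$. The changes in $s$ and $s^2$ are $-2\re(\bar g\beta)$ and
$$
2\re(\bar g^2\beta^2)-4(|g|^2+|\beta|^2)\re(\bar g\beta).
$$
In the coefficient of $s^2$, replace $Q$ by $\bar q(u)$. As $\|Q-\bar q(u)\|_4=O(n^{-1/4})$, H\"older's inequality bounds the effect on $\phi'$ by $O(|\theta|n^{-1/4})$. Lemma \ref{lem:cancel} then disposes of the second order term. With $f=(1+Q)^{i\theta-1}$ and $h=(1+\tilde Q)^{i\theta-1}$, we obtain
\begin{equation} \label{eq:der}
\phi'(t)=-i\theta\,\mathcal E(f,h)+O(|\theta|n^{-1/4}),
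\end{equation}
where
$$
\mathcal E(f,h)=2n^2\,\EE\big(D_0^{i\theta}fh\,\re(\bar g\beta)\big).
$$
For any $f$ not depending on $v_l$ and any $h$ not depending on $u$, \eqref{eq:dec} gives
\begin{equation} \label{eq:Ebound}
|\mathcal E(f,h)|\le Cn^{3/2}m^{-1/2}\|f\|_2\|h\|_2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:thr}(a)]
Take $K=K_1$. By Lemma \ref{lem:quad} and \eqref{eq:Ebound}, we may replace $f$ and $h$ by bounded deterministic functions $f_0(u)$ and $h_0(v_l)$, at a cost $O(n/\sqrt m)$. Averaging $h_0\bar g\beta$ over column $l$ gives
\begin{equation} \label{eq:avg}
\frac{\rho t}n\sum_jS^{(l)}_j\int\overline{K(u,v)}\,h_0(v)\,K(u_j,v)\,dv .
\end{equation}
As a kernel in $(u,u_j)$, the integral has operator norm $O(1/m)$. Moreover, $S_j^{(l)}$ is the product of the bounded vector $\xi$ (without its $l$th entry), which does not depend on $u_j$, with a bounded vector that does not depend on $u$. The argument for \eqref{eq:dec} shows that each summand, multiplied by $D_0^{i\theta}f_0$, has expectation $O(1/m)$. The term $g\bar\beta$ is treated in the same way. Therefore $\mathcal E(f_0,h_0)=O(n^2/m)$, and
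$$
|\phi(1)-\phi(0)|\le C|\theta|\,(n^{-1/4}+n/\sqrt m).
$$
Add to $\MI_n$ and to $\MI_n^{\rm iid}$ an independent Fej\'er variable whose characteristic function is supported in $[-T,T]$. By Fourier inversion, the two distribution functions then differ by $o(1)$ uniformly. The added variable tends to $0$ in probability as $T\to\infty$, so $L_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thr}(b)]
By \eqref{eq:lip} we may use $K_0$. Let $\mu_i$ be the squared singular values of this operator, so that $\sum\mu_i=1$. Let $M_p$ be the matrix $(K_0(u_j,v_k))$ with $p\le n$ rows and $n$ columns. We follow the computation of \cite{DLP13}. Expand $\det(I+\frac\rho nM_pM_p^*)$ in squared minors of $M_p$. By Andr\'eief's identity, a squared minor of order $k$ has mean $k!\,\pi_k$, where
$$
\pi_k=k!\sum_{i_1<\dots<i_k}\mu_{i_1}\cdots\mu_{i_k}.
$$
Hence
\begin{equation} \label{eq:det}
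\EE\,e^{\MI(M_p)}=\sum_{k=0}^p\binom pk\binom nk\,k!\,\Big(\frac\rho n\Big)^k\pi_k .
\end{equation}
The number $\pi_k$ is the probability that $k$ independent draws from the distribution $(\mu_i)$ are distinct.

Take $p=n$. By Stirling's formula, the coefficient of $\pi_k$ at $k=sn$ is asymptotic to $e^{n\Psi(s)}/((1-s)\sqrt{2\pi sn})$, where
$$
\Psi(s)=s\log(\rho/s)-2(1-s)\log(1-s)-s .
$$
This concave function has its maximum $\Gamma$ at $s=\tau$, and $-\Psi''(\tau)=\frac{1+\tau}{\tau(1-\tau)}$. So the sum of the coefficients is asymptotic to $e^{n\Gamma}(1-\tau^2)^{-1/2}$, and those with $k\le\tau n/2$ are negligible.

The kernel $K'$ given by the integral in Lemma \ref{lem:geo}(b) has trace norm at most $6\sqrt m$ and bounded Hilbert-Schmidt norm. Its Schatten $4/3$-norm is thus $O(m^{1/4})$. Since $\langle K_0,K'\rangle\to1$, H\"older's inequality gives $\sum\mu_i^2\ge c/m$.

Suppose now that $m=O(n^2)$ along a subsequence. For $k\ge\tau n/2$, the number $Z$ of coinciding pairs among $k$ draws satisfies $\EE Z\ge c$. As $\sum\mu_i^3\le(\sum\mu_i^2)^{3/2}$, we have $\EE Z^2\le C(\EE Z)^2$. Hence $\pi_k=\PP(Z=0)\le1-c$, and by \eqref{eq:det},
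$$
\limsup\EE\,e^{\MI(M_n)-n\Gamma}<(1-\tau^2)^{-1/2}=e^{(\tau^2+\sigma^2)/2}.
$$
If $L_n\to0$, then $\MI(M_n)-n\Gamma$ has the limit law of Theorem \ref{thm:iid}. This contradicts Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}(a)]
Since $n\eps\to0$, take $K=K_0$. Let $f_0=(1+q)^{i\theta-1}$. By Lemma \ref{lem:quad} and \eqref{eq:Ebound}, $\mathcal E(f-f_0,h-f_0)=O(n^{-1/2})$. Thus
\begin{equation} \label{eq:three}
\mathcal E(f,h)=\mathcal E(f,f_0)+\mathcal E(f_0,h)-\mathcal E(f_0,f_0)+o(1).
\end{equation}
To evaluate the first term, use \eqref{eq:avg}, where the integral is now $f_0\overline{\kappa(u,u_j)}$. All $j$ contribute equally, so fix one. Remove row $j$ from $X^{(l)}$ and regard it as a second test row $\xi'$, at position $u'$. Let $R'$ and $D'$ be the resolvent and determinant of what remains. Put $Q_1=\xi R'\xi^*$, $Q_2=\xi'R'\xi'^*$ and $b=\xi R'\xi'^*$. The Sherman-Morrison formula gives
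\begin{equation} \label{eq:sm}
S_j^{(l)}=\frac b{1+Q_2},\qquad Q=Q_1-\frac{|b|^2}{1+Q_2},
\end{equation}
and $D_0=D'(1+Q_2)$. So $\mathcal E(f,f_0)$ equals $2n(n-1)\rho tf_0$ times
$$
\EE\Big(D'^{\,i\theta}\big((1+Q_1)(1+Q_2)-|b|^2\big)^{i\theta-1}\re(\bar\kappa b)\Big).
$$
By Lemma \ref{lem:geo}(c), $|\kappa|\le C/(1+m\,{\rm dist}(y,y'))$, with the distance taken modulo $1$. This bound is $O(\log m/m)$ times a probability density for $(u,u')$ with uniform marginals. Applying Lemma \ref{lem:quad} under that density, we may replace $Q_1,Q_2,b$ by $q,q,qt^2\kappa$ at a total cost $O(n^2\delta\log m/m)=o(1)$.

Now $D'$ is independent of $(u,u')$, and Lemma \ref{lem:quad} gives $\phi(t)=(1+q)^{3i\theta}\EE D'^{\,i\theta}+o(1)$. Also $\rho q/(1+q)^3=\tau^2$. By Lemma \ref{lem:geo}(c) and dominated convergence, $\mathcal E(f,f_0)$ is therefore, up to $o(1)$,
$$
2\gamma\tau^2t^3\phi(t)\int_{\mathbb R}\sinc^2s\;(1-\tau^2t^4\sinc^2s)^{i\theta-1}ds .
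$$
By symmetry the same holds for $\mathcal E(f_0,h)$. The same computation, with $\int\sinc^2=1$, gives $\mathcal E(f_0,f_0)=2\gamma\tau^2t^3\phi(t)+o(1)$. Insert these in \eqref{eq:der} and \eqref{eq:three}, and integrate over $t$. Up to $o(1)$, $\phi(1)$ equals
$$
\phi(0)\exp\Big(\frac{i\theta\gamma\tau^2}2+\gamma\int_{\mathbb R}(e^{i\theta\psi(s)}-1)\,ds\Big).
$$
Theorem \ref{thm:iid} gives the limit of $\phi(0)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}(b)]
Again take $K=K_0$, now with $t=1$. Here $\delta^2\sim n/m$ and $n^{-1/2}\ll\delta\ll1$. Let
$$
U=\sum_{j<j'}\log\big(1-\tau^2|\kappa(u_j,u_{j'})|^2\big),
$$
and let $\tilde U$ be the analogous sum over transmitters. We first show that
\begin{equation} \label{eq:proj}
\Var(\MI(M_n)-U-\tilde U)=o(n^2/m).
\end{equation}
Single out one row $\xi$ and let $X$ consist of the others. Put $\kappa_j=\kappa(u,u_j)$, $Z=\sum_j|\kappa_j|^2$ and $s=\frac\rho n\tr R$, so that $\xi R\xi^*=s+\Omega$. By the Efron-Stein inequality and symmetry, \eqref{eq:proj} follows from
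\begin{equation} \label{eq:goal}
\Big\|\log\Big(1+\frac\Omega{1+s}\Big)-\sum_j\log(1-\tau^2|\kappa_j|^2)\Big\|_2=o(\delta).
\end{equation}
We use repeatedly that $\int|\kappa(u,u')|^2du\le C/m$ for all $u'$. In particular $Z=O_2(\delta)$, and $Y=\sum_{j\ne j'}|\kappa_j\kappa_{j'}|^2$ has mean $O(\delta^4)$.

We claim that
\begin{equation} \label{eq:near}
\Big\|\sum_jS_j^{(k)}\bar\kappa_j-\tau Z\Big\|_2=o(\delta).
\end{equation}
Call $j$ near if ${\rm dist}(y,y_j)\le L/m$. The sum of $|\kappa_j|^2$ over the other indices has mean $O(\delta^2/L)$. As $S^{(k)}$ is bounded, these indices contribute $O(\delta/\sqrt L)$. Given that $j$ is near, the pair $(u,u_j)$ has uniform marginals, so $S^{(k)}_j=\tau\kappa_j+O_2(\delta)$ by \eqref{eq:sm} and Lemma \ref{lem:quad}. The expected numbers of near indices and of pairs of near indices are $O(L\delta^2)$ and $O(L^2\delta^4)$. Hence the near indices contribute $O(L\delta^2)$. Taking $L=\delta^{-1/2}$ proves \eqref{eq:near}.

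Let $V=\Omega+q\tau Z$ and $V^{(k)}=\Omega^{(k)}+q\tau Z$. Both are real and $O_2(\delta)$. By \eqref{eq:off},
$$
\EE(V\Omega)=-\sum_k\EE(VR_{kk}\beta_k\bar\xi_k).
$$
As in Lemma \ref{lem:quad}, replacing $V$ by $V^{(k)}$ costs $O(\delta/\sqrt n)$. By \eqref{eq:dec}, replacing $R_{kk}$ by $1/(1+q)$ then costs $O(\delta^3)$. The average of $\beta_k\bar\xi_k$ over $v_k$ is $\frac\rho n\sum_jS_j^{(k)}\bar\kappa_j$. So \eqref{eq:near} gives $\EE(V\Omega)=-q\tau\,\EE(VZ)+o(\delta^2)$, which means that $\|V\|_2=o(\delta)$.

Next, $Z^2\le Z+Y$, and $s$ does not depend on $u$. Thus $\EE(Z^2(s-q)^2)=O(\delta^4)$, and
$$
\|\Omega/(1+s)+\tau^2Z\|_2=o(\delta).
$$
The arguments of the logarithms in \eqref{eq:goal} are bounded away from zero. We may therefore replace $\log(1+\cdot)$ by a globally Lipschitz function $\varphi$ with $\varphi(0)=0$. Then
$$
\Big|\varphi(-\tau^2Z)-\sum_j\varphi(-\tau^2|\kappa_j|^2)\Big|\le C\big(Z-\max_j|\kappa_j|^2\big),
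$$
and the right-hand side is at most $C\sqrt Y=O_2(\delta^2)$. This proves \eqref{eq:goal}, hence \eqref{eq:proj}.

It remains to study $U$. The linear part of its Hoeffding decomposition has variance $O(n^3/m^2)=o(n^2/m)$. By Lemma \ref{lem:geo}(c), the degenerate part has variance asymptotic to $\frac{n^2}{2m}\int\psi^2$. Its kernel is bounded, and has $L^1$ norm $O(1/m)$ in either variable, uniformly in the other. In its fourth moment, two disjoint repeated pairs contribute $3+o(1)$ times the squared variance. All other nonzero terms are connected and involve $p\le4$ nodes. They contribute $O(n^p/m^{p-1})=o(n^4/m^2)$. De Jong's theorem \cite{dJ87} states that a degenerate $U$-statistic of order two in i.i.d.\ variables, with a kernel depending on $n$, is asymptotically normal if its kurtosis tends to $3$. It applies to $U$ and to the independent sum $\tilde U$, and their variances add.
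\end{proof}

\section{Spatial diversity} \label{sec:div}
We turn to the probability of losing a fixed fraction of the rate. An i.i.d.\ channel with $an$ receivers and $bn$ transmitters has mutual information $n\Gamma(a,b)+o(n)$ \cite{VS99}, where
\begin{equation} \label{eq:Gamma}
\Gamma(a,b)=\min_{0<s\le1}\big(b\log(1+\rho as)+a(s-1-\log s)\big).
\end{equation}
As $\alpha$ runs over $(0,1)$, $\Gamma(\alpha,1)$ increases from $0$ to $\Gamma$.

\begin{thm} \label{thm:div}
Assume 1), 2), $m\gg n$ and $\eps\to0$. Fix $\alpha\in(0,1)$, and define $\Delta_n$ by
$$
\PP\big(\MI_n\le n\,\Gamma(\alpha,1)\big)=(n/m)^{n\Delta_n}.
$$
Then $1-\alpha-o(1)\le\Delta_n\le2(1-\alpha)+o(1)$. If in addition $m\eps=O(n)$, then $\Delta_n\to1-\alpha$.
\end{thm}

Outage can be caused by crowding $(1-\alpha)n$ receivers into a strip of relative width about $n/m$. The main difficulty is to exclude more likely causes, because the two clusters can share the cost. For the matrix $G$, for instance, strips of widths $(n/m)^s$ and $(n/m)^{1-s}$ on the two sides do the same damage for every $s\in[0,1]$. The proof below examines all these splittings together and averages over them, as in the rounding proof of K\"onig's theorem on vertex covers.

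\begin{proof}
By \eqref{eq:lip} and the continuity of the bounds in $\alpha$, we may take $K=K_0$. Put $\nu=n/m$, and write $|E|$ for the area of $E\subset[0,1]^2$.

We first record a property of \eqref{eq:Gamma}. Let $q_1,q_2>0$ solve $q_1(1+q_2)=\rho b$ and $q_2(1+q_1)=\rho a$. The minimum is attained at $s=1/(1+q_1)$, and equals
$$
a\log(1+q_1)+b\log(1+q_2)-q_1q_2/\rho .
$$
Hence $\Gamma(a,b)$ is symmetric, with partial derivatives $\log(1+q_1)$ and $\log(1+q_2)$. Since $q_1-q_2=\rho(b-a)$, it decreases when $|a-b|$ grows at fixed $a+b$. For $a,b\le1\le a+b$, this gives
\begin{equation} \label{eq:schur}
\Gamma(a,b)\ge\Gamma(a+b-1,1).
\end{equation}

{\em An outage event.} Fix $a<\alpha$ and let $p=\lfloor an\rfloor$. In \eqref{eq:det}, use $\pi_k\le1$ and $1/(p-k)!\le e^tt^{k-p}$. This gives
$$
\EE\,e^{\MI(M_p)}\le p!\,e^tt^{-p}(1+\rho t/n)^n\quad\text{for all }t>0 .
$$
Take $t=ps$, with $s$ the minimizer in \eqref{eq:Gamma} for $b=1$. By Markov's inequality, $\MI(M_p)\le n\Gamma(a,1)+o(n)$ with probability at least $1/2$.

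Fix a small $\eta>0$, and require the other $n-p$ receivers to lie in the box
$$
y\le\eta\nu,\qquad x\le\eta\min(1,\nu/\eps).
$$
For $u$ in this box and complex $|s|\le6$, the function $a_s(u)$ of Lemma \ref{lem:geo}(b) is bounded by $e^{C\eta n}$. On $[-3,3]$, it is therefore exponentially close to its Taylor polynomial in $s$ of some degree $O(\eta n)$. So the rows of these receivers are entrywise within $o(1)$ of a matrix of rank $O(\eta n)$, wherever the transmitters are. By \eqref{eq:lip} and concavity, their mutual information is $O(n\eta\log(1/\eta))$.

As $\MI$ is subadditive over blocks of rows, outage occurs if $\eta$ is small enough. The box has area at least $\eta^2\nu^2$, and at least $c\eta^2\nu$ when $m\eps=O(n)$. Letting $a\to\alpha$ gives both upper bounds on $\Delta_n$.

{\em Regular sets of transmitters.} For the lower bound on $\Delta_n$, fix a small $\eta>0$ and an integer $\ell\ge2$. From now on $C$ may depend on $\eta$ and $\ell$, while the constants in $O(\eta)$ depend only on $\rho$. For a set $J$ of transmitters and a matrix $0\le B\le I$ indexed by $J$, let $\xi_J(u)=(K(u,v_k))_{k\in J}$ and
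$$
E(J,B)=\{u:\ \xi_J(u)B\,\xi_J(u)^*<\tr B-5\eta n\}.
$$
For a {\em level} $i\in\{1,\dots,\ell-1\}$, call $J$ {\em regular} if $|E(J,B)|\le\nu^{i/\ell}$ for all such $B$.

Suppose $J$ is not regular, and choose $E=E(J,B)$ with $|E|>\nu^{i/\ell}$, taking $B$ from a fixed countable dense family. Put
$$
\kappa_E(v,v')=\frac1{|E|}\int_E\overline{K(u,v)}\,K(u,v')\,du .
$$
Build $J'\subset J$ by scanning $J$ in increasing order, and keeping $k$ if and only if $\Lambda_k(v_k)\le\eta^2$, where
$$
\Lambda_k(v)=\sum_{l\in J',\,l<k}|\kappa_E(v,v_l)|^2 .
$$
The matrix $\Sigma=(\kappa_E(v_k,v_l))_{k,l\in J'}$ satisfies $\|\Sigma-I\|_F^2\le2\eta^2n$.

More than $\eta^2n$ indices are dropped. Indeed, otherwise passing from $J$ to $J'$ changes $\xi_JB\xi_J^*$ by at most $2\eta n$ and $\tr B$ by at most $\eta^2n$. On $J'$, the average of the quadratic form over $E$ differs from the trace by at most $\sqrt n\,\|\Sigma-I\|_F\le\sqrt2\,\eta n$. These errors add up to less than $5\eta n$, which contradicts the definition of $E$.

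Starting from all transmitters and repeating the step $J\to J'$, we thus reach a regular set $J_i$ in at most $\eta^{-2}$ rounds. All rounds are determined by the transmitter positions.

{\em Short certificates.} Consider one round at level $i$. By Lemma \ref{lem:geo}(a),
\begin{equation} \label{eq:unc}
\int\Lambda_k(v)\,dv\le\frac{Cn}{m|E|}\le C\nu^{1-i/\ell}.
\end{equation}
So a dropped transmitter lies in a small set. This set depends on $E$, and through $E$ on all transmitters. We remove this dependence by sampling.

Let $p=\lceil n^{2/3}\rceil$ and $L=\lceil\log m\rceil$. A {\em sample} consists of $L$ pairs of groups of $p$ points of $[0,1]^2$. Each group estimates the vector $(\kappa_E(v,v_l))_{l\in J',l<k}$, by replacing the average over $E$ with the average over the group. Each pair estimates $\Lambda_k(v)$ by the real part of the inner product of its two vectors. Let $F_k$ be the set of $v$ for which more than half of the $L$ estimates exceed $\eta^2/2$. It depends only on the sample, on $J'$ and on $v_1,\dots,v_{k-1}$. Call the sample {\em successful} if
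$$
v_k\in F_k\quad\text{and}\quad|F_k|\le C\nu^{1-i/\ell}\qquad\text{for all }k\in J\setminus J' .
$$

Suppose first that the sample points are independent and uniform on $E$. Each group estimate is unbiased, with covariance dominated by a principal submatrix of $\Sigma/p$. Since $\|\Sigma\|_F^2\le2n$, the estimate of $\Lambda_k(v)$ is unbiased, with variance at most
$$
2\Lambda_k(v)\sqrt{2n}/p+2n/p^2 .
$$
If $\Lambda_k(v)>\eta^2$ or $\Lambda_k(v)\le\eta^2/4$, it falls on the wrong side of $\eta^2/2$ with probability $o(1)$, by Chebyshev's inequality. The majority is then wrong with probability at most $m^{-3}$. By Markov's inequality, $F_k\setminus\{\Lambda_k>\eta^2/4\}$ has area at most $1/m$, except with probability $m^{-2}$. Together with \eqref{eq:unc} and a union bound over $k$, this shows that the sample is successful with probability at least $1/2$.

Now give each possible round at each level its own sample, uniform on $[0,1]^2$ and independent of everything else. Since $|E|\ge\nu$, each sample is successful with probability at least $\frac12\nu^{2pL}$, whatever the node positions. There are boundedly many rounds, and $pL=o(n)$. Therefore
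\begin{equation} \label{eq:cost}
\PP(\text{outage})\le\nu^{-o(n)}\,\PP(\text{outage, all samples successful}).
\end{equation}

{\em Scanning the receivers.} At level $i$, restrict the rows to $J_i$ and scan the receivers in order. If the rows $\xi_1,\dots,\xi_j$ have been kept so far, put
$$
B_j(t)=\Big(tI+\frac\rho n\sum_{j'\le j}\xi_{j'}^*\xi_{j'}\Big)^{-1}
$$
and $\Phi_j(t)=-\log\det B_j(t)$. Drop the next receiver if it lies in $E(J_i,B_j(t))$ for some $t$ in a fixed $\eta$-net of $[1,1+\rho]$. The union of these sets has area at most $C\nu^{i/\ell}$. Since $B_j(t)$ is 1-Lipschitz in $t$ and $\Phi_j'=\tr B_j$, the kept rows satisfy
$$
\Phi_j(t)-\Phi_{j-1}(t)\ge\log\Big(1+\frac\rho n\Phi'_{j-1}(t)\Big)-O(\eta)
$$
for all $t\in[1,1+\rho]$.

Suppose that $an$ rows are kept and that $J_i$ has $bn$ elements. Starting from $t_{an}=1$, define backwards
$$
s_j=\Big(1+\frac\rho n\Phi'_{j-1}(t_j)\Big)^{-1},\qquad t_{j-1}=t_j+\frac{\rho s_j}n .
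$$
Then $t_j\in[1,1+\rho]$, and $\Phi_{j-1}(t_{j-1})\le\Phi_{j-1}(t_j)+1-s_j$ by concavity. Hence
$$
\Phi_j(t_j)-\Phi_{j-1}(t_{j-1})\ge s_j-1-\log s_j-O(\eta).
$$
Also $\Phi_0(t_0)=bn\log(1+\rho a\bar s)$, where $\bar s$ is the average of the $s_j$. Deleting nodes can only decrease $\MI$. Summing over $j$ and using Jensen's inequality and \eqref{eq:Gamma}, we get
$$
\MI(M_n)\ge\Phi_{an}(1)\ge n\,(\Gamma(a,b)-O(\eta)).
$$
The derivative of $\Gamma(\cdot,1)$ is bounded away from zero on $[0,1]$. By \eqref{eq:schur}, outage thus forces $a+b-1\le\alpha+O(\eta)$. In other words, at least $(1-\alpha-O(\eta))\,n$ nodes are dropped {\em at every level}.

{\em Summing over levels.} Condition on the samples. Fix a pattern, that is, the sets $J'$ of all rounds and the sets of dropped receivers of all levels. There are at most $C^n$ patterns. Reveal the transmitters in order, and then the receivers.

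A receiver dropped at $e$ levels is dropped at some level $i\ge e$. A transmitter dropped at $e$ levels is dropped at some level $i\le\ell-e$. When all samples are successful, either node must therefore lie in a set of area at most $C\nu^{e/\ell}$. This set is determined by the pattern, the samples and the nodes revealed earlier. (Replace it by the empty set whenever its area is larger.)

In outage, the sum of $e$ over all nodes is at least $(\ell-1)(1-\alpha-O(\eta))\,n$. Multiply the conditional probabilities, sum over patterns and use \eqref{eq:cost}. This gives
$$
\PP(\text{outage})\le C^n\,\nu^{(1-1/\ell)(1-\alpha-O(\eta))n-o(n)} .
$$
Since $\nu\to0$, letting $\eta\to0$ and $\ell\to\infty$ yields $\liminf\Delta_n\ge1-\alpha$.
\end{proof}

\section{Discussion} \label{sec:discuss}
It remains to establish the properties of the propagation model that were used above.

\begin{proof}[Proof of Lemma \ref{lem:geo}]
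(a) Fix $x,w$ and put $d'=d+\sqrt A(x+w)\in[d,3d]$. Each kernel is then a function of $s=y-z\in[-1,1]$. Its amplitude and the derivative of its amplitude are bounded. Its phase is $2\pi r/\lambda$ or $4\pi r/\lambda$, where $r=\sqrt{d'^2+As^2}$, and
$$
r''(s)/\lambda=Ad'^2/\lambda r^3\ge cm .
$$
By van der Corput's second derivative estimate \cite[Ch.~VIII]{S93}, the Fourier transform of this function is uniformly $O(m^{-1/2})$. By Plancherel's theorem, the operator in $(y,z)$ has norm $O(m^{-1/2})$. Integrating over $x,w$ gives the claim.

(b) Write $(d',\sqrt A(y-z))=r(\cos\eps s_0,\sin\eps s_0)$, where $|s_0|\le1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. We have $r\eps^2/\lambda=m(1+O(\eps))$. The stationary phase formula \cite[Ch.~VIII]{S93} gives, uniformly,
$$
\int e^{2\pi i(r/\lambda)\cos\eps(s-s_0)}\chi(s)\,ds=\frac{e^{-i\pi/4}}{\sqrt m}\,(K_0+o(1)).
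$$
Now $r\cos\eps(s-s_0)=d'\cos\eps s+\sqrt A(y-z)\sin\eps s$, and $\sqrt A/\lambda=m/\eps$. So the exponential is $a_s(u)$ times a unimodular function of $s$ and $v$.

(c) Expanding the square root as in \cite{DLP13},
\begin{equation} \label{eq:fresnel}
r/\lambda=d'/\lambda+m(y-z)^2/2+e(u,v),
\end{equation}
where $e$ and its first derivatives are $O(m\eps)$. Hence
$$
|\kappa(u,u')|=\Big|\int e^{-2\pi im(y-y')z}\,e^{2\pi i(e(u,v)-e(u',v))}\,dv\Big| .
$$
Integrating by parts in $z$ gives the first estimate. The second exponential is $1+o(1)$, which gives the other one.
\end{proof}

By \eqref{eq:fresnel} and \eqref{eq:lip}, $|\MI_n-\MI(G)|\le Cnm\eps$. For given $n$ and $m$, the parameter $\eps$ may be taken as small as we please. Theorems \ref{thm:thr}, \ref{thm:law} and \ref{thm:div} therefore also hold for the matrix $G$ of \cite{DLP13}, with no condition on $\eps$.

The two thresholds have a simple interpretation. Each cluster resolves about $m$ cells in the other. For $m\gg n$ and $\eps\to0$, most nodes have a cell to themselves, and Section \ref{sec:div} shows that $\MI_n/n\to\Gamma$ in probability, as under i.i.d.\ fading. Of the order of $n^2/m$ pairs of nodes still share a cell. In the regime of Theorem \ref{thm:law}, such a pair at vertical distance $s\lambda d/\sqrt A$ changes the mutual information by $\psi(s)$ nats. The fluctuations under i.i.d.\ fading are of order one, so a single pair is visible. Such pairs disappear only when $m\gg n^2$.

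\section{Conclusion and perspectives}
For sufficiently distant clusters, independent phases give the correct rate per node when $m\gg n$, and the correct distribution of the mutual information exactly when $m\gg n^2$. The outage exponent remains of order $n\log(m/n)$ for every polynomial $m\gg n$. Full multiplexing in line-of-sight thus comes with much less diversity than Rayleigh fading provides.

Several cases are not covered here:

- The limit laws of Theorem \ref{thm:law} require $m\eps\to0$. For closer clusters, nodes are also resolved in depth and their path losses differ, so we expect other laws.

- When $m\eps\gg n$, the outage exponent is determined only within a factor of two.

- We obtain neither limit laws nor exponents for $m=O(n)$, for growing SNR, or for transmitters that know the channel.

\begin{thebibliography}{99}

\bibitem{AMS99} N.~Alon, Y.~Matias and M.~Szegedy. The space complexity of approximating the frequency moments. {\em J. Comput. System Sci.}, 58(1), 1999.

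\bibitem{BPZ15} Z.~Bao, G.~Pan and W.~Zhou. Asymptotic mutual information statistics of MIMO channels and CLT of sample covariance matrices. {\em IEEE Trans. Inform. Theory}, 61(6), 2015.

\bibitem{BK17} A.~Bonami and A.~Karoui. Random discretization of the finite Fourier transform and related kernel random matrices. arXiv:1703.10459, 2017.

\bibitem{C06} S.~Chatterjee. A generalization of the Lindeberg principle. {\em Ann. Probab.}, 34(6), 2006.

\bibitem{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. {\em SIAM J. Comput.}, 17(2), 1988.

\bibitem{dJ87} P.~de Jong. A central limit theorem for generalized quadratic forms. {\em Probab. Theory Related Fields}, 75, 1987.

\bibitem{DLP13} M.~Desgroseilliers, O.~L\'ev\^eque and E.~Preissmann. Spatial degrees of freedom of MIMO systems in line-of-sight environment. arXiv:1301.7178, 2013.

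\bibitem{FMM09} M.~Franceschetti, M.~D.~Migliore and P.~Minero. The capacity of wireless networks: information-theoretic and physical limits. {\em IEEE Trans. Inform. Theory}, 55(8), 2009.

\bibitem{HLN08} W.~Hachem, P.~Loubaton and J.~Najim. A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. {\em Ann. Appl. Probab.}, 18(6), 2008.

\bibitem{KMMC11} P.~Kazakopoulos, P.~Mertikopoulos, A.~L.~Moustakas and G.~Caire. Living at the edge: a large deviations approach to the outage MIMO capacity. {\em IEEE Trans. Inform. Theory}, 57(4), 2011.

\bibitem{KW82} D.~J.~Kleitman and K.~J.~Winston. On the number of graphs without 4-cycles. {\em Discrete Math.}, 41(2), 1982.

\bibitem{LC12} S.-H.~Lee and S.-Y.~Chung. Capacity scaling of wireless ad hoc networks: Shannon meets Maxwell. {\em IEEE Trans. Inform. Theory}, 58(3), 2012.

\bibitem{OLT07} A.~\"Ozg\"ur, O.~L\'ev\^eque and D.~Tse. Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks. {\em IEEE Trans. Inform. Theory}, 53(10), 2007.

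\bibitem{OLT13} A.~\"Ozg\"ur, O.~L\'ev\^eque and D.~Tse. Spatial degrees of freedom of large distributed MIMO systems and wireless ad hoc networks. {\em IEEE J. Sel. Areas Commun.}, 31(2), 2013.

\bibitem{S93} E.~M.~Stein. {\em Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{VS99} S.~Verd\'u and S.~Shamai. Spectral efficiency of CDMA with random spreading. {\em IEEE Trans. Inform. Theory}, 45(2), 1999.

\bibitem{ZSL23} X.~Zhang, S.~Song and K.~B.~Letaief. Fundamental limits of non-centered non-separable channels and their application in holographic MIMO communications. arXiv:2304.00223, 2023.

\end{thebibliography}

\end{document}
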